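# The Optimal Rate of U-statistic Query Procedures for Generalized Additive Models with Unknown Link Function in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function $m\{g_1(x_1)+\cdots+g_d(x_d)\}$ with unknown link can be estimated at a one-dimensional rate, but for links that need not be monotone the known estimators require a nonconvex optimization or an exhaustive search. We determine the best rate for procedures that use polynomially many adaptively chosen U-statistics, each trusted only up to its standard error. Suppose that the design is uniform, the link has $r\ge1$ bounded derivatives, the components have $s\ge\max(r,2)$, and $d\ge3s$ is fixed. The optimal $L^2$ rate is then $n^{-r/(2r+\kappa)}$, up to an arbitrarily small power of $n$, where $\kappa=d/2$ for $s=2$ and $\kappa=(2d+s-1)/(2s)$ for $s\ge3$. It is attained on ordinary data by a polynomial-time estimator. The lower bound concerns the query model, needs no complexity assumption, and allows U-statistics whose order grows like a small power of $n$. Procedures that query only sample averages are slower by a power of $n$. The results extend to links with $t$ additive indices when $d\ge3st$, and to twice differentiable Kolmogorov–Arnold networks of any fixed depth whose first hidden layer has width at most $d/6$.

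*Key words and phrases:* Generalized additive model; Unknown link function; Minimax rate; Computational complexity; U-statistic; Statistical query.

## 1 Introduction

The generalized additive model with unknown link function is

$$
\mu(\mathbf X)=E(Y|\mathbf X)=m\{g_1(X_1)+\cdots+g_d(X_d)\}. \tag{1.1}
$$

Horowitz and Mammen (2007) proved that if all the functions have $s\ge2$ derivatives, penalized least squares estimates $\mu$ at the rate $n^{-s/(2s+1)}$, whatever $d$ is and whether or not $m$ is monotone. This is a prototype of later results in which composition removes the curse of dimensionality; see Baraud and Birgé (2014), Bauer and Kohler (2019) and Schmidt-Hieber (2020).

These estimators are defined by global optimization. Lin, Pan, Lv and Zhang (2017) found that the algorithm for the Horowitz–Mammen estimator often fails to converge. They proposed a backfitting iteration with closed-form steps, but their convergence argument is local, and one of their two starting values is the Horowitz–Mammen estimator itself. This raises the question of which rate can be reached with a feasible amount of computation and no starting value.

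For monotone Lipschitz links, Kalai (2004) and Kakade *et al.* (2011) give polynomial-time methods whose exponents do not depend on $d$. Wu and Maggioni (2026) discuss the general lack of computational guarantees for compositional models, and provide them for a different class. Damian *et al.* (2024) find computational thresholds for Gaussian single-index models as the dimension grows. To our knowledge, the literature does not determine the attainable exponent of $n$ in (1.1) for a general smooth link.

In this paper we determine it for a broad class of procedures. A procedure may query polynomially many statistics, chosen adaptively, and learns the mean of each up to its standard deviation. When only sample averages are allowed, this is essentially the statistical query model of Kearns (1998) and Feldman *et al.* (2017), the usual idealization of methods such as backfitting and gradient descent. We also allow U-statistics of high order, which can carry out spectral methods.

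It costs little to let each $g_j$ take values in $\mathbb R^t$, with $m:\mathbb R^t\to\mathbb R$, so we do this throughout. The classical model is $t=1$. Let $m$ have $r$ derivatives and the $g_j$ have $s\ge\max(r,2)$, and put

$$
\kappa=\begin{cases}\dfrac d2,&s=2,\\[2mm] \dfrac ds+\dfrac t2\Big(1-\dfrac1s\Big),&s\ge3,\end{cases}
\qquad\qquad \kappa_1=\frac ds+t\Big(1-\frac1s\Big). \tag{1.2}
$$

For a uniform design and $d\ge3st$, we prove that the optimal exponent of query procedures is $r/(2r+\kappa)$, and we attain it in polynomial time. With sample averages alone, $\kappa$ is replaced by the larger number $\kappa_1$. For $t=1$, $r=s=2$ and $d\ge6$, the rates compare as follows, up to arbitrarily small powers of $n$.

| Setting | Rate |
|---|---|
| Model (1.1), unrestricted estimators | $n^{-2/5}$ |
| Model (1.1), U-statistic queries (attained in polynomial time) | $n^{-4/(d+8)}$ |
| Model (1.1), queries to sample averages | $n^{-4/(d+9)}$ |
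| No structure (Stone, 1982) | $n^{-2/(d+4)}$ |

In this case the structure is worth exactly a halving of the dimension.

The estimator rests on the fact that choosing among subspaces of dimension $p$ costs only $\sqrt p$ degrees of freedom, whereas estimating within one costs $p$. We therefore choose local subspaces adapted to the level sets of $\mu$ without fitting $\mu$ locally, and then fit it globally as a matrix of low rank. The link and the components are never estimated, so no identification condition is needed. The lower bound uses components that are random at every scale.

Several ingredients have precedents. Local approximation of a composite function by ridge functions is used by Juditsky, Lepski and Tsybakov (2009), in whose sup-norm rates the number $1+(d-1)/s$ appears. Unfolding is the method of Richard and Montanari (2014) for tensor PCA, where Dudeja and Hsu (2021) showed that ordinary statistical queries fall short of spectral methods. Queries involving several observations were studied by Blum, Kalai and Wasserman (2003) and Feldman and Ghazi (2017), with a different tolerance. Lemma 5 adapts the low-degree likelihood ratio calculation; see Kunisky, Wein and Bandeira (2022) and, for its relation to queries, Brennan *et al.* (2021).

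Section 2 describes the query model and the estimation procedure. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Notation and proofs are in the Appendices.

## 2 Estimation procedure

Let $Z_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample, with $\mathbf X_i$ uniform on $[0,1]^d$. A known constant $L\ge1$ bounds $E(Y^2|\mathbf X)$ and the derivatives of the unknown functions; see Section 3. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^d$, and $\Pi_V$ for the orthogonal projection on $V$. The operator, Hilbert–Schmidt and Schatten norms are $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{S_p}$.

### 2.1 Queries and a selection rule

A *statistic of order* $D$ is a square integrable variable of the form

$$
T=\sum_{I\subset\{1,\dots,n\},\ |I|\le D}f_I(Z_i:i\in I).
$$

A number $y$ is a *valid answer* to the query $T$ if $|y-E(T)|\le \mathrm{sd}(T)$. A *query procedure* submits statistics, each chosen in the light of the earlier answers, and then returns a function $\hat\mu$. It has no other access to the data. It may be randomized, and its guarantees must hold for all valid answers.

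For a function $v$, the statistic $n^{-1}\sum_iY_iv(\mathbf X_i)$ has mean $\langle\mu,v\rangle$ and variance at most $L\|v\|^2/n$. For a symmetric operator $\Psi$ of finite rank with kernel $\Psi(\mathbf x,\mathbf x')$, the statistic

$$
T(\Psi)=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\Psi(\mathbf X_i,\mathbf X_j)
$$

has mean $\langle\mu,\Psi\mu\rangle$, and Hoeffding's variance formula gives

$$
Var\{T(\Psi)\}\le\frac{4L}n\|\Psi\mu\|^2+\frac{2L^2}{n(n-1)}\|\Psi\|_{HS}^2. \tag{2.1}
$$

Let $\Gamma,\Pi_1,\dots,\Pi_M$ be orthogonal projections such that each $\Pi_i\Gamma$ has finite rank. To *select among the $\Pi_i$ relative to $\Gamma$*, obtain answers $y_{ij}$ to the queries $T\{\Gamma(\Pi_j-\Pi_i)\Gamma\}$, and choose an $i$ that minimizes $\max_jy_{ij}$.

### 2.2 Local spaces

Let $K$ be the smallest power of two for which $\Omega=K^s$ satisfies $\Omega^{2r+\kappa}\ge n$. Thus

$$
\Omega^\kappa/n\asymp\Omega^{-2r}\asymp n^{-2r/(2r+\kappa)}. \tag{2.2}
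$$

For $A\subset\{1,\dots,d\}$, let $\mathcal N_A$ be the set of maps $P=\sum_{j\in A}P_j(x_j)$ in which each $P_j$ is an $\mathbb R^t$-valued polynomial of degree less than $s$, with coefficients in $\Omega^{-1}\mathbb Z\cap[-3L,3L]$.

Let $Q\subset[0,1]^A$ be a dyadic cube of side $\ell\in[1/K,1]$, and put $p=\ell^{1-s}$ and $\lambda=p/\Omega$. Note that $1/\Omega\le\lambda\le1/K$. For $P\in\mathcal N_A$, define $V(Q,P)\subset L^2[0,1]^A$ as the space of functions that vanish outside $Q$ and, on each dyadic subcube of $Q$ of side $\lambda$, are linear combinations of

$$
P^\alpha\prod_{j\in A}x_j^{i_j},\qquad (|\alpha|+1)\prod_{j\in A}(i_j+1)\le s^rp. \tag{2.3}
$$

Here $\alpha$ is a multi-index with $t$ entries.

### 2.3 Estimation of the row and column spaces

Split the coordinates into sets $A$ and $B$ of sizes $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. We construct spaces $U_A\subset L^2[0,1]^A$ and $U_B\subset L^2[0,1]^B$, and write $\Pi_A=\Pi_{U_A}\otimes1$ and $\Pi_B=1\otimes\Pi_{U_B}$. Multiplication by the indicator of a cube $Q$, in the coordinates that it involves, is denoted by $1_Q$.

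To *update $U_A$ at scale $\ell$ relative to a projection $\Pi$*, take each dyadic cube $Q\subset[0,1]^A$ of side $\ell$, and select among the projections $\Pi_{V(Q,P)}\otimes1$, $P\in\mathcal N_A$, relative to $1_Q\Pi$. Then let $U_A$ be the direct sum of the selected spaces. In each use below, $\Pi$ commutes with $1_Q$. The update of $U_B$ is symmetric.

- **The case $s=2$.** Start with $U_B=V([0,1]^B,0)$. For $\ell=1/2,1/4,\dots,1/K$ in turn, update $U_A$ at scale $\ell$ relative to $\Pi_B$, and then update $U_B$ at scale $\ell$ relative to $\Pi_A$.

- **The case $s\ge3$.** For each dyadic cube $Q\subset[0,1]^d$ of side $1/K$, select among the $\Pi_{V(Q,P)}$, $P\in\mathcal N_{\{1,\dots,d\}}$, relative to $1_Q$. Let $W$ be the direct sum of the selected spaces. Then update $U_A$ and $U_B$ at scale $1/K$ relative to $\Pi_W$.

### 2.4 Estimation of $\mu$ when $U_A$ and $U_B$ are given

Take orthonormal bases $(u_i)$ of $U_A$ and $(v_j)$ of $U_B$, and put

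$$
F=(\langle\mu,u_i\otimes v_j\rangle)_{ij},\qquad \mathbf F=\begin{pmatrix}0&F\\F'&0\end{pmatrix},\qquad N=\dim U_A+\dim U_B.
$$

Fix an odd integer $q\ge3$, and take $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations. Let $\hat{\mathbf F}_l$ be the estimate of $\mathbf F$ obtained by averaging $Y(u_i\otimes v_j)(\mathbf X)$ over block $l$. Put

$$
\tau^2=4qL/n,\qquad \sigma_*=C_1\tau N^{(1+1/q)/2},
$$

where $C_1$ is the constant of Lemma 3. Start with $\mathbf G=0$ and $\sigma=2L$, and repeat the following steps while $\sigma\ge\sigma_*$.

- Query every entry of $(\hat{\mathbf F}_1-\mathbf G)\cdots(\hat{\mathbf F}_q-\mathbf G)$, and let $\mathbf M$ be the symmetric part of the matrix of answers.
- Replace $\mathbf G$ by $\mathbf G+\mathbf M^{1/q}$, taking real $q$th roots of the eigenvalues, and replace $\sigma$ by $\sigma/2$.

Finally, let $\hat F$ be a best Hilbert–Schmidt approximation of rank at most $(\Omega+1)^t$ to the upper right block of $\mathbf G$. The estimator is

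$$
\hat\mu=\sum_{i,j}\hat F_{ij}\,u_i\otimes v_j .
$$

**Remark** *The queries fall into $O(\log n)$ rounds, and those in one round do not depend on each other's answers. To run the procedure on data, apply it with $n$ replaced by $n'=\lfloor n/(C\log^2n)\rfloor$, and use fresh observations in each round. Answer a query by the median of order $\log n$ independent values, each being the average of the statistic over four samples of size $n'$. We call this the data version. Running time is counted in arithmetic operations, with the usual matrix factorizations charged at cubic cost.*

## 3 Asymptotic properties

The integers $d,t,r,s$ and the constant $L\ge1$ are fixed and known. We use the following conditions.

(A1) $\mathbf X$ is uniform on $[0,1]^d$, and $E(Y^2|\mathbf X)\le L$.

(A2) Model (1.1) holds with $m\in C^r(\mathbb R^t)$ and $g_j\in C^s([0,1];\mathbb R^t)$, where $s\ge2$ and $1\le r\le s$. These functions and their derivatives up to the stated orders are bounded by $L$ in each coordinate.

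Condition (A1) allows binary, count and continuous responses with unknown conditional variance. Condition (A2) requires neither monotonicity nor nondegeneracy. All bounds below are uniform over the distributions that satisfy these conditions.

**Theorem 1** *Suppose that (A1) and (A2) hold and $d\ge3st$. For every $\epsilon>0$ there is an odd $q$ such that the procedure of Section 2 makes polynomially many queries of order at most $q$ and, for all valid answers,*

$$
\|\hat\mu-\mu\|\le Cn^{-r/(2r+\kappa)+\epsilon}.
$$

*Its data version satisfies the same bound with probability at least $1-1/n$. Its running time is polynomial in $n$, with a degree that depends only on $s$ and $t$.*

The next theorem shows that the exponent cannot be improved by more queries, by higher orders or by unlimited computation between queries, within the stated ranges.

**Theorem 2** *Let $d\ge2t$. For every $\epsilon>0$ there is an $\eta>0$ with the following property for all large $n$. Given any procedure that makes at most $\exp(n^\eta)$ queries of order at most $n^\eta$, there are a distribution satisfying (A1) and (A2), with $Y\in\{-1,1\}$, and a rule giving valid answers, for which*

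$$
\|\hat\mu-\mu\|\ge n^{-r/(2r+\kappa)-\epsilon}
$$

*with probability at least $1/3$ over the randomization of the procedure.*

Theorems 1 and 2 identify the optimal exponent when $d\ge3st$. For comparison, the same tools give the exponent for sample averages.

**Proposition 1** *Let $d\ge2t$. For procedures that make only queries of order one, Theorem 2 holds with $\kappa_1$ in place of $\kappa$. Under (A1) and (A2), a polynomial-time procedure of order one attains $n^{-r/(2r+\kappa_1)}$ up to a power of $\log n$.*

Since $\kappa<\kappa_1$, the estimator of Theorem 1 improves by a power of $n$ on the best guarantee obtainable from polynomially many queries to sample averages.

For $s=2$ the number $\kappa$ does not depend on $t$. This settles the exponent for networks of the kind introduced by Horowitz and Mammen (2007), now usually called Kolmogorov–Arnold networks. Fix a fully connected layered architecture with $d$ inputs, one output and at least one hidden layer. Each node is a sum of unknown univariate functions $f$ of the nodes in the preceding layer, and each $f$ is $C^2$ with $|f(0)|,\|\dot f\|_\infty,\|\ddot f\|_\infty\le L$.

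**Corollary 1** *Suppose that (A1) holds and the first hidden layer has at most $d/6$ nodes. The conclusions of Theorems 1 and 2 hold for this class of networks with the exponent $4/(d+8)$, whatever the depth and the other widths.*

## 4 Discussion

Theorem 2 is a statement about queries, whose errors may be adversarial. It is not a lower bound for all polynomial-time algorithms, and we have no reduction from a standard hardness assumption that gives the exponent in (1.2). The difficult links oscillate and change with $n$. The theorem therefore does not conflict with results for monotone links, or with fixed-function asymptotics such as those of Lin *et al.* (2017).

We have not found the exact exponent for $2t\le d<3st$. In that range, Theorem 2 and Proposition 1 place the effective dimension between $\kappa$ and $\kappa_1$, which differ by at most $t/2$. The obstacle is the cost of the low-rank step. Unknown designs and links smoother than the components also remain open. The estimator is meant to establish what is attainable, and its running time, although polynomial, is large.

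## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.*, **50**, 285–314.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, **47**, 2261–2285.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, **50**, 506–519.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proc. COLT*.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Dudeja, R. and Hsu, D. (2021). Statistical query lower bounds for tensor PCA. *J. Mach. Learn. Res.*, **22**.

Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. *Proc. ITCS*.

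Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, **64**.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, **35**, 2589–2619.

Juditsky, A., Lepski, O. and Tsybakov, A. (2009). Nonparametric estimation of composite functions. *Ann. Statist.*, **37**, 1360–1404.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.

Kalai, A. (2004). Learning monotonic linear functions. *Proc. COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*, **45**, 983–1006.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

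Lin, H., Pan, L., Lv, S. and Zhang, W. (2017). An efficient estimation procedure for the generalized additive models with unknown link function. Manuscript.

Ricard, É. (2015). Hölder estimates for the noncommutative Mazur maps. *Arch. Math.*, **104**, 37–45.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Proc. NIPS*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, **48**, 1875–1897.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

Wu, Y. and Maggioni, M. (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.

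## Appendix A: Notations

Constants $c,C>0$ depend only on the fixed parameters, including $\epsilon$ and $q$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and $e(x)=\exp(2\pi\mathrm ix)$. For a random variable, $|\xi|_k=(E|\xi|^k)^{1/k}$. Three known inequalities are used.

(F1) *Jackson's theorem.* Let $f$ have derivatives of order $\beta$ bounded by $M$ on a cube of side $\lambda$. For each integer $k\ge\beta$, some polynomial of total degree less than $k$ is uniformly within $CM(\lambda/k)^\beta$ of $f$.

(F2) *Khintchine's inequality.* Let $S$ be a multilinear form in $l$ independent families of independent, centered, complex variables of modulus at most one. Then $|S|_{2k}$ is at most $(Ck)^{l/2}$ times the Euclidean norm of its coefficients. The case $l=1$ follows from Hoeffding's inequality, and the general case follows by iteration with Minkowski's inequality.

(F3) *Hölder continuity of the Mazur map* (Ricard, 2015). For odd $q$ and symmetric matrices of any size,

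$$
\|M_1^{1/q}-M_2^{1/q}\|_{S_{2q}}\le C_q\|M_1-M_2\|_{HS}^{1/q}.
$$

**The prior for the lower bounds.** Let $K=2^J$ be large, let $\Omega=K^s$, and fix $\gamma\in(0,1)$. A *cell* is a dyadic subinterval of $[0,1]$ of length $1/K$, and $\mathbf c=c_1\times\cdots\times c_d$ denotes a product of cells. Fix a smooth function $\chi$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. For a dyadic interval $Q$ with left endpoint $x_Q$, put $\chi_Q(x)=\chi\{(x-x_Q)/|Q|\}$. This function vanishes outside the concentric interval $3Q$.

Take the following independent variables.

- The $U_{jQ}$ are uniform on $[-1,1]$.
- The $\xi_\nu$ are fair signs, indexed by $\nu\in\Lambda=\{\Omega+1,\dots,2\Omega\}^t$.
- The $\Theta_{jc}$ have as density the squared Fourier transform of a fixed even, smooth, real function of unit $L^2$ norm supported in $(-1/2,1/2)$. They have all moments, and $E\,e(x\Theta_{jc})=0$ for $|x|\ge1$.

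Fix $w_1,\dots,w_d\in\mathbb R^t$ such that any $t$ of them form a matrix with least singular value at least $3t$. Scaled Vandermonde vectors have this property. Define

$$
\zeta_j(x)=\frac{c_0}J\sum_{|Q|\ge1/K}U_{jQ}|Q|^{s-1}(x-x_Q)\chi_Q(x)+\frac1\Omega\sum_{\text{cells }c}\Theta_{jc}\chi_c(x),
$$

$$
h_j(x)=w_jx+\zeta_j(x)(1,0,\dots,0)',\qquad H(\mathbf x)=\sum_{j=1}^dh_j(x_j),
$$

$$
\phi(u)=\Omega^{-t/2}\sum_{\nu\in\Lambda}\xi_\nu\cos(2\pi\nu'u),\qquad \delta=\Omega^{-r}K^{-(r+2)\gamma},\qquad \mu=\delta\,\phi(H).
$$

At most three terms of each scale overlap. We can therefore fix $c_0>0$ so that the first sum in $\zeta_j$, with its factor $c_0/J$, has derivatives up to order $s$ bounded by $1/2$.

Let $\mathcal G$ be the event that $\max_{j,c}|\Theta_{jc}|\le K^\gamma$ and $\|\phi\|_\infty\le K^\gamma$. Its probability tends to one. For the $\Theta_{jc}$ this follows from Markov's inequality, and for $\phi$ from Hoeffding's inequality on a grid of polynomial size. The *prior* $\varpi$ is the law of $\mu$ given $\mathcal G$. It is invariant under $\mu\mapsto-\mu$.

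On $\mathcal G$, the derivatives of $h_j$ up to order $s$ are bounded by $C_2K^\gamma$ for a constant $C_2$. Put $g_j=h_j/(C_2K^\gamma)$ and $m(u)=\delta\phi(C_2K^\gamma u)$. By Bernstein's inequality for trigonometric polynomials, the derivatives of $m$ up to order $r$ are $O(K^{-\gamma})$. Hence $\mu$ satisfies (A2) for large $K$, and $\|\mu\|_\infty\le1/\Omega$.

On $\mathcal G$ we also have $|\dot\zeta_j|\le1$ for large $K$. For any set $A$ of $t$ coordinates, the map $H_A=\sum_{j\in A}h_j$ thus differs from a linear map with least singular value at least $3t$ by a map with Lipschitz constant at most $\sqrt t$. So $H_A$ is injective, its Jacobian is bounded above and away from zero, and its image is bounded and contains a unit cube. A change of variables and Parseval's identity give

$$
\sum_{\nu\in\mathbb Z^t}\Big|\int_{[0,1]^A}f\,e(\nu'H_A)\Big|^2\le C\int_{[0,1]^A}|f|^2,
\qquad\text{and}\qquad \|\mu\|\ge c\delta. \tag{A.1}
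$$

## Appendix B: Proofs of Theorems

Lemmas 1–3 serve the upper bounds, and Lemmas 4 and 5 serve the lower bounds.

**Lemma 1** *Suppose that (A2) holds. Let $A$ be any set of $a$ coordinates, put $G_A=\sum_{j\in A}g_j$, and let $Q\subset[0,1]^A$ be a dyadic cube of side $\ell\in[1/K,1]$. For every $P\in\mathcal N_A$,*

$$
\dim V(Q,P)\lesssim(\ell\Omega)^a\ell^{(s-1)(a-t)}. \tag{B.1}
$$

*There is a $P\in\mathcal N_A$ such that, for every $u\in\mathbb R^t$, the uniform distance on $Q$ from $m(G_A+u)$ to $V(Q,P)$ is $\lesssim\Omega^{-r}$. If $\ell=1$, one can take $P=0$.*

*Proof.* There are $(\ell\Omega/p)^a$ subcubes and $\lesssim p^t$ monomials in (2.3). This gives (B.1).

Take the Taylor polynomials of degree $s-1$ of the $g_j$ at a point of $Q$. Their coefficients are bounded by $3L$. Rounding them gives $P\in\mathcal N_A$ with $|\dot g_j-\dot P_j|\le C\ell^{s-1}$ on $Q$. If $\ell=1$, then $P=0$ also has this property.

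Fix a subcube of side $\lambda$. On it,

$$
G_A+u=P+\tilde u+\sum_{j\in A}R_j(x_j),\qquad |R_j|\le C\ell^{s-1}\lambda=C/\Omega,\qquad |R_j^{(s)}|\le C,
$$

where $\tilde u$ is a constant. Expand $m$ about $P+\tilde u$ to order $r-1$. The remainder is $O(\Omega^{-r})$. Each of the finitely many terms is a constant multiple of

$$
\Omega^{-k}f_0(P)\prod_{l=1}^kf_l(x_{j_l}),\qquad 0\le k<r,
$$

where $f_0$ is a translate of a $k$th partial derivative of $m$, and $f_l$ is a coordinate of $\Omega R_{j_l}$. Put $\beta=r-k\ge1$. It suffices to approximate $f_0(P)\prod_lf_l$ with error $\lesssim\Omega^{-\beta}$.

The values of $P$ on the subcube lie in a cube of side $C\lambda$, and $\Omega\lambda^s\le1$. By (F1) and telescoping, $f_l=\sum_{i\ge0}f_{l,i}$, where $f_{l,i}$ is a polynomial of degree less than $s2^i$ and $\|f_{l,0}\|_\infty\le C$. For $i\ge1$,

$$
\|f_{0,i}\|_\infty\le C(\lambda2^{-i})^\beta,\qquad \|f_{l,i}\|_\infty\le C\Omega(\lambda2^{-i})^s\le C2^{-si}\quad(l\ge1).
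$$

Multiply these series, and keep the terms whose total index $i=i_0+\cdots+i_k$ satisfies $2^i\le p$. They lie in the span of (2.3).

Consider a discarded term, for which $\lambda2^{-i}<1/\Omega$. If $i_0\ge1$, it is bounded by $C(\lambda2^{-i})^\beta$. If $i_0=0$, then $k\ge1$ and hence $\beta\le s-1$. The term is then bounded by $C\Omega(\lambda2^{-i})^s\le C(\lambda2^{-i})^\beta$. At most $(i+1)^k$ terms have total index $i$, so the sum of the discarded terms is $\lesssim(\lambda/p)^\beta=\Omega^{-\beta}$. ∎

**Lemma 2** *Suppose that (A1) holds and that each $\Pi_i\Gamma$ has rank at most $N_0$, where $N_0\ge1$. Put $e_i=\|(1-\Pi_i)\Gamma\mu\|^2$. For all valid answers, the selected index satisfies*

$$
e_{\hat\imath}\le4\min_ie_i+C\sqrt{N_0}/n .
$$

*Proof.* Let $\Psi=\Gamma(\Pi_j-\Pi_i)\Gamma$. Then $\langle\mu,\Psi\mu\rangle=e_i-e_j$, $\|\Psi\mu\|\le\sqrt{e_i}+\sqrt{e_j}$ and $\|\Psi\|_{HS}\le2\sqrt{N_0}$. By (2.1),

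$$
|y_{ij}-(e_i-e_j)|\le(e_i+e_j)/4+z,\qquad z=C\sqrt{N_0}/n.
$$

If $i_*$ minimizes $e_i$, it follows that

$$
\tfrac34e_{\hat\imath}-\tfrac54e_{i_*}-z\le y_{\hat\imath i_*}\le\max_jy_{i_*j}\le\tfrac54e_{i_*}+z. \qquad∎
$$

**Lemma 3** *Suppose that (A1) holds and that $C_1$ is sufficiently large, depending only on $q$. The iteration of Section 2.4 stops after $O(\log n)$ rounds with $\|\mathbf G-\mathbf F\|_{op}\le\sigma_*$.*

*Proof.* We show that $R=\mathbf F-\mathbf G$ always satisfies $\|R\|_{S_{2q}}\le\sigma$. This holds initially, since $\|\mathbf F\|_{HS}\le\sqrt2\|\mu\|\le2L$.

The matrices $\Delta_l=\hat{\mathbf F}_l-\mathbf F$ are independent and centered. They satisfy $E\{\mathrm{tr}(\Delta_lM)\}^2\le\tau^2\|M\|_{HS}^2$ for every fixed $M$. Summing over entries gives

$$
E\|M_1\Delta_lM_2\|_{HS}^2\le\tau^2\|M_1\|_{HS}^2\|M_2\|_{HS}^2. \tag{B.2}
$$

The queried matrix is $\prod_l(R+\Delta_l)$, with mean $R^q$. The other $2^q-1$ terms of its expansion are centered and mutually orthogonal. Each has the form $R^{a_0}\Delta_{l_1}R^{a_1}\cdots\Delta_{l_j}R^{a_j}$, with $j\ge1$ and $\sum_i a_i=q-j$.

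Hölder's inequality gives $\|R^{a_i}\|_{HS}^2\le N^{1-a_i/q}\sigma^{2a_i}$. By repeated use of (B.2), the expected squared norm of such a term is at most

$$
\tau^{2j}\prod_{i=0}^jN^{1-a_i/q}\sigma^{2a_i}=(\tau^2N^{1+1/q})^j\sigma^{2q-2j}\le C_1^{-2}\sigma^{2q},
$$

because $\sigma\ge\sigma_*$. The variances of the queries therefore sum to at most $2^qC_1^{-2}\sigma^{2q}$. By validity of the answers, the same number bounds $\|\mathbf M-R^q\|_{HS}^2$. By (F3), $\|\mathbf M^{1/q}-R\|_{S_{2q}}\le\sigma/2$ if $C_1$ is large enough. ∎

**Lemma 4** *Let $d\ge2t$, let $k\ge J$ be an integer, and let $\mu,\tilde\mu$ be independent with law $\varpi$. Then*

$$
|\langle\mu,\tilde\mu\rangle|_{2k}\le Ck^{2d+1}\delta^2\Omega^{-\kappa}. \tag{B.3}
$$

*Moreover, for every fixed real $v\in L^2[0,1]^d$,*

$$
|\langle\mu,v\rangle|_{2k}\le Ck^{(d+1)/2}\delta\,\Omega^{-\kappa_1/2}\|v\|. \tag{B.4}
$$

*Proof.* Since $\mathcal G$ has probability at least $1/2$, we may remove the conditioning at the cost of a constant factor, keeping the bound on the $\Theta_{jc}$ as an indicator where it is needed.

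*Step 1: cancellation between cubes.* For a fixed complex function $v$ and $\nu\in\Lambda$, put

$$
I_{\mathbf c}(v,\nu)=\int_{\mathbf c}v\,e(\nu'H),\qquad R(v,\nu)=\frac{|\sum_{\mathbf c}I_{\mathbf c}|^2}{\sum_{\mathbf c}|I_{\mathbf c}|^2},
$$

with $0/0=0$. Divide the cubes into $2^d$ classes according to the parities of the positions of their cells. For one class, condition on everything except the $\Theta_{jc}$ with the corresponding parities.

We have $\chi_c=1$ on $c$, while $\chi_{\tilde c}=0$ on $c$ for any other cell $\tilde c$ of the same parity. So each $I_{\mathbf c}$ in the class equals a fixed number times $\prod_je(\nu_1\Theta_{jc_j}/\Omega)$. These factors are independent, have modulus one, and are centered because $\nu_1>\Omega$. Applying (F2) to each class gives $|R(v,\nu)|_k\le Ck^d$. As $\Omega^{1/k}\le2^s$, the maximum $R^*$ of $R(v,\nu)$ over any $2\Omega^{2t}$ or fewer fixed pairs satisfies

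$$
|R^*|_{2k}\le Ck^d. \tag{B.5}
$$

*Step 2: proof of (B.4).* Apply the Cauchy–Schwarz inequality in the last $d-t$ coordinates and (A.1) in the first $t$. When all $|\Theta_{jc}|\le K^\gamma$, this gives

$$
\sum_\nu|I_{\mathbf c}(v,\nu)|^2\le CK^{t-d}\int_{\mathbf c}v^2.
$$

Hence $\sum_\nu|\int v\,e(\nu'H)|^2\le CR^*K^{t-d}\|v\|^2$. Now use (F2) for the signs $\xi_\nu$, followed by (B.5) and the identity $\Omega^tK^{d-t}=\Omega^{\kappa_1}$.

*Step 3: reduction of (B.3) to a sum over cubes.* Fix the index $\tilde H=\sum_j\tilde h_j$ of $\tilde\mu$. It satisfies (A.1). For $\nu\in\Lambda$ and $\tilde\nu\in\Lambda\cup(-\Lambda)$, put

$$
I_{jc}=\int_ce(\nu'h_j+\tilde\nu'\tilde h_j),\qquad W_{\mathbf c}=\sum_{\nu,\tilde\nu}\prod_{j=1}^d|I_{jc_j}|^2,\qquad S=\sum_{\mathbf c}W_{\mathbf c}.
$$

The inner product $\langle\mu,\tilde\mu\rangle$ is a bilinear form in the two families of signs. Take $R^*$ over the pairs $(e(\tilde\nu'\tilde H),\nu)$. The squared coefficients of the form then sum to at most $\delta^4\Omega^{-2t}R^*S$. By (F2), (B.5) and the Cauchy–Schwarz inequality,

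$$
|\langle\mu,\tilde\mu\rangle|_{2k}\le Ck^{1+d/2}\delta^2\Omega^{-t}|S|_{2k}^{1/2}.
$$

It remains to prove that

$$
|S|_{2k}\le Ck^{3d}\Omega^{2t-2\kappa}. \tag{B.6}
$$

*Step 4: proof of (B.6).* Fix cubes $\mathbf c^1,\dots,\mathbf c^l$, where $0\le l<2k$. Call $U_{jQ}$ *used* if $3Q$ contains one of the cells $c_j^1,\dots,c_j^l$. Let $\mathcal A$ be the $\sigma$-field generated by the used variables and all the $\Theta_{jc}$. The variables $W_{\mathbf c^1},\dots,W_{\mathbf c^l}$ are $\mathcal A$-measurable, and $h_1,\dots,h_d$ are independent given $\mathcal A$.

For a cell $c$, let $\ell_j(c)$ be the greatest length of a dyadic interval $Q\supset c$ for which $U_{jQ}$ is unused. Put $\ell_j(c)=1/K$ if there is no such interval. If $\ell_j(c)=\ell<1$, the variable attached to the ancestor of $c$ of length $2\ell$ is used. For each $j$, at most $3l$ intervals of each length have a used variable. Consequently, for every dyadic $\ell\in[1/K,1]$,

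$$
\#\{c:\ell_j(c)=\ell\}\le12k\ell K. \tag{B.7}
$$

Next we claim that, for all $\nu$ and $\tilde\nu$,

$$
E(|I_{jc}|^2\mid\mathcal A)\le\frac{CJ}{K\Omega\,\ell_j(c)^{s-1}}. \tag{B.8}
$$

If $\ell_j(c)=1/K$, this follows from $|I_{jc}|\le1/K$. Otherwise take the interval $Q$ that defines $\ell=\ell_j(c)$. Since $\chi_Q=1$ on $c$,

$$
I_{jc}=\int_cf(x)\,e\{\nu_1c_0J^{-1}\ell^{s-1}U_{jQ}(x-x_Q)\}\,dx,
$$

where $|f|=1$ and $f$ does not depend on $U_{jQ}$. Integrate $|I_{jc}|^2$ over $U_{jQ}$ and extend the range of integration to $\mathbb R$. Plancherel's identity bounds the result by $J/(2c_0K\nu_1\ell^{s-1})$, which proves (B.8).

Now consider the cubes with given values $\ell_j=\ell_j(c_j)$. Relabel the coordinates so that $\ell_1\le\cdots\le\ell_d$. By (A.1) for $\tilde H$ in the first $t$ coordinates,

$$
\sum_{\nu,\tilde\nu}\prod_{j\le t}|I_{jc_j}|^2\le C\Omega^tK^{-t}.
$$

Use (B.8) for the other coordinates, and (B.7) to count the cubes. Their total contribution to $E(S|\mathcal A)$ is at most

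$$
Ck^dJ^d\,\Omega^{2t-d}\prod_{j\le t}\ell_j\prod_{j>t}\ell_j^{2-s}\ \le\ Ck^dJ^d\,\Omega^{2t-d}\,\ell_t^{\,t-(s-2)(d-t)}.
$$

If $s=2$, the last factor is at most one, and $\Omega^{-d}=\Omega^{-2\kappa}$. If $s\ge3$, its exponent is nonpositive because $d\ge2t$. The worst case is then $\ell_t=1/K$, and

$$
\Omega^{-d}K^{(s-2)(d-t)-t}=K^{-2d-t(s-1)}=\Omega^{-2\kappa}.
$$

There are $(J+1)^d$ choices of $(\ell_1,\dots,\ell_d)$, and $J\le k$. Hence $E(S|\mathcal A)\le Ck^{3d}\Omega^{2t-2\kappa}$.

Multiply this bound by $W_{\mathbf c^1}\cdots W_{\mathbf c^l}$, take expectations, and sum over $\mathbf c^1,\dots,\mathbf c^l$. We obtain

$$
ES^{l+1}\le Ck^{3d}\Omega^{2t-2\kappa}\,ES^l,\qquad 0\le l<2k.
$$

This proves (B.6). ∎

In the next lemma, $P_\mu$ is the distribution with uniform $\mathbf X$, $Y\in\{-1,1\}$ and regression function $\mu$. Thus $dP_\mu/dP_0=1+y\mu(\mathbf x)$.

**Lemma 5** *Let $\bar E$ denote averaging over a distribution on functions $\mu$ with $\|\mu\|_\infty\le1/(2D)$. Suppose that two independent draws satisfy $\bar E\langle\mu,\tilde\mu\rangle^j\le(100nD)^{-j}$ for $1\le j\le D$. Then every statistic $T$ of order $D$ satisfies*

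$$
|\bar E(E_\mu T)-E_0T|\le\tfrac14\,\bar E\{\mathrm{sd}_\mu(T)\}.
$$

*Proof.* We may assume that $E_0T=0$. Let $T=\sum_{1\le|I|\le D}T_I$ be the Hoeffding decomposition under $P_0$. Write $\|\cdot\|_0$ for the $L^2(P_0^n)$ norm, and put $\sigma_0=\|T\|_0$. Let $E^i_\mu$ integrate out $Z_i$ under $P_\mu$. Define $T^\mu=\sum_IT_I^\mu$, where

$$
T_I^\mu=\prod_{i\in I}(1-E_0^i)\prod_{i\notin I}E_\mu^i\,T=\sum_{\tilde I\supseteq I}\int T_{\tilde I}\prod_{i\in\tilde I\setminus I}y_i\mu(\mathbf x_i)\,dP_0(z_i). \tag{B.9}
$$

The $T_I^\mu$ are orthogonal under $P_0^n$, and $T_\emptyset^\mu=E_\mu T$.

We have $(1-E_0^i)(1-E_\mu^i)=1-E_0^i$. So $T_I^\mu$ is an orthogonal projection, in $L^2(P_0^n)$, of the $I$th Hoeffding component of $T$ under $P_\mu$. That component depends on at most $D$ observations, and $(1-\|\mu\|_\infty)^D\ge1/2$. Summing over $I\ne\emptyset$ gives

$$
\mathrm{sd}_0(T^\mu)\le2\,\mathrm{sd}_\mu(T). \tag{B.10}
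$$

Next average (B.9) over $\mu$. The function $\bar E\prod_{i=1}^jy_i\mu(\mathbf x_i)$ has squared norm $\bar E\langle\mu,\tilde\mu\rangle^j$. By orthogonality and the Cauchy–Schwarz inequality, the sum of all averaged terms with $|\tilde I\setminus I|=j$ has squared norm at most

$$
\binom nj(100nD)^{-j}\sum_I\ \sum_{\tilde I\supseteq I,\,|\tilde I\setminus I|=j}\|T_{\tilde I}\|_0^2\ \le\ \binom nj\binom Dj(100nD)^{-j}\sigma_0^2\ \le\ 100^{-j}\sigma_0^2 .
$$

The terms with $j=0$ sum to $T$. Hence $\|\bar ET^\mu-T\|_0\le\sigma_0/9$.

Taking means under $P_0^n$ gives $|\bar E(E_\mu T)|\le\sigma_0/9$. By (B.10) and convexity,

$$
\bar E\{\mathrm{sd}_\mu(T)\}\ge\tfrac12\,\mathrm{sd}_0(\bar ET^\mu)\ge4\sigma_0/9. \qquad∎
$$

**Proof of Theorem 1.**

We first show that the spaces of Section 2.3 satisfy

$$
\|(1-\Pi_A)\mu\|^2+\|(1-\Pi_B)\mu\|^2\lesssim\Omega^{-2r}. \tag{B.11}
$$

Apply Lemma 1 with $u=\sum_{j\in B}g_j(x_j)$. For each cube $Q\subset[0,1]^A$ considered in the procedure, it gives a $P$ with

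$$
\|(1-\Pi_{V(Q,P)}\otimes1)1_Q\mu\|^2\lesssim|Q|\,\Omega^{-2r}. \tag{B.12}
$$

The same holds with $A$ and $B$ interchanged.

*The case $s=2$.* The initial space satisfies $\|(1-\Pi_B)\mu\|^2\lesssim\Omega^{-2r}$ by Lemma 1. Consider the update of $U_A$ at scale $\ell$. The current $U_B$ was built at a scale of at most $2\ell$, so (B.1) gives $\dim U_B\lesssim\Omega^b\ell^{b-t}$. Lemma 2 therefore applies in each of the $\ell^{-a}$ cubes with

$$
N_0\lesssim(\ell\Omega)^a\ell^{a-t}\,\Omega^b\ell^{b-t}.
$$

Since $b\ge2t$,

$$
\ell^{-a}\sqrt{N_0}\lesssim\Omega^{d/2}\ell^{(b-2t)/2}\le\Omega^\kappa .
$$

The projection $\Pi_B$ commutes with the operators in (B.12), so that bound also holds with $\Pi_B\mu$ in place of $\mu$. Summing Lemma 2 over the cubes and using (2.2), we get $\|(1-\Pi_A)\Pi_B\mu\|^2\lesssim\Omega^{-2r}$. Moreover,

$$
\|(1-\Pi_A)\mu\|^2\le\|(1-\Pi_B)\mu\|^2+\|(1-\Pi_A)\Pi_B\mu\|^2 .
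$$

The update of $U_B$ is treated in the same way, since $a\ge2t$. Thus the squared error increases additively by $\lesssim\Omega^{-2r}$ in each of $O(\log n)$ updates. This proves (B.11).

*The case $s\ge3$.* In the first selection there are $K^d$ cubes, and $N_0\lesssim K^{t(s-1)}$. As $K^{d+t(s-1)/2}=\Omega^\kappa$, Lemmas 1 and 2 give $\|(1-\Pi_W)\mu\|^2\lesssim\Omega^{-2r}$.

In the update of $U_A$ there are $K^a$ cubes, and $1_Q\Pi_W$ has rank $N_0\lesssim K^{b+t(s-1)}$. Hence $K^a\sqrt{N_0}\lesssim\Omega^\kappa$. By (B.12) and the triangle inequality, the minima in Lemma 2 sum to $\lesssim\Omega^{-2r}+\|(1-\Pi_W)\mu\|^2$. It follows that $\|(1-\Pi_A)\Pi_W\mu\|^2\lesssim\Omega^{-2r}$. The same argument applies to $B$, and (B.11) follows.

*The low-rank step.* In both cases (B.1) gives $N\lesssim K^{b+t(s-1)}$. The assumption $d\ge3st$ implies $a\ge3t$ if $s=2$, and $a\ge t(3s-1)/2$ if $s\ge3$. Therefore

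$$
\Omega^tN\lesssim K^{d-a+t(2s-1)}\le\Omega^\kappa. \tag{B.13}
$$

By (F1), $m$ is within $C\Omega^{-r}$ of a polynomial of degree at most $\Omega$ on $[-dL,dL]^t$. Evaluated at $G_A+G_B$, this polynomial is a sum of at most $\rho=(\Omega+1)^t$ products of a function of $\mathbf x_A$ and a function of $\mathbf x_B$. Its projection on $U_A\otimes U_B$ gives a matrix $F_*$ of rank at most $\rho$ with $\|F_*-F\|_{HS}\le C\Omega^{-r}$.

Let $G$ be the upper right block of $\mathbf G$. We have $\|\hat F-G\|_{HS}\le\|F_*-G\|_{HS}$, and $\|G-F\|_{op}\le\sigma_*$ by Lemma 3. As $\hat F-F_*$ has rank at most $2\rho$,

$$
\|\hat F-F\|_{HS}^2-\|F_*-F\|_{HS}^2\le2\,\mathrm{tr}\{(G-F)'(\hat F-F_*)\}\le2\sqrt{2\rho}\,\sigma_*\|\hat F-F_*\|_{HS}.
$$

By the triangle inequality, $\|\hat F-F\|_{HS}\le\|F_*-F\|_{HS}+2\sqrt{2\rho}\,\sigma_*$. Together with (B.11), (B.13) and (2.2), this yields

$$
\|\hat\mu-\mu\|^2\lesssim\Omega^{-2r}+\Omega^tN^{1+1/q}/n\lesssim n^{-2r/(2r+\kappa)+1/q}.
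$$

Any odd $q\ge\max(3,1/\epsilon)$ gives the stated bound, with room to absorb powers of $\log n$.

*The data version.* Since $\kappa\ge d/s$, we have $\Omega^d\le Cn^s$. Each set $\mathcal N_A$ has at most $(C\Omega)^{dts}$ elements. All the finite-dimensional spaces used consist of piecewise polynomials of degree $O(\Omega)$ on the grid of mesh $1/\Omega$, and so lie in a space of dimension $O(\Omega^{2d})$. Their inner products are integrals of polynomials over cubes. The number of queries and the running time are therefore polynomial, with a degree depending only on $s$ and $t$.

Given the earlier rounds, Chebyshev's inequality shows that an average of four independent copies of a statistic is a valid answer with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are valid with probability at least $1-1/n$. Replacing $n$ by $n'$ costs only a power of $\log n$. ∎

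**Proof of Theorem 2.**

We may assume that $\epsilon<1$. Take $K$ as in Section 2.2 and $\gamma=\epsilon/\{2(r+2)\}$. Put $D=\lfloor n^\eta\rfloor$ and $k=\lceil2n^\eta\rceil$.

Let $\mathcal B$ be any set with $\varpi(\mathcal B)\ge\exp(-k)$, and let $\bar E$ denote averaging over $\varpi(\cdot|\mathcal B)$. By (B.3) and Hölder's inequality, for $1\le j\le D$,

$$
\bar E\langle\mu,\tilde\mu\rangle^j\le\{\varpi(\mathcal B)^{-1/k}\,Ck^{2d+1}\delta^2\Omega^{-\kappa}\}^j\le(Ck^{2d+1}K^{-6\gamma}/n)^j .
$$

Since $K$ is at least a fixed power of $n$, the hypotheses of Lemma 5 hold if $\eta$ is small and $n$ is large.

For a statistic $T$ of order $D$, consider the two sets

$$
\mathcal B_\pm=\{\mu:\pm(E_\mu T-E_0T)>\mathrm{sd}_\mu(T)\}.
$$

If either had prior mass at least $\exp(-k)$, averaging over it would contradict Lemma 5. So $E_0T$ is a valid answer to $T$ outside a set of prior mass at most $2\exp(-k)$.

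Use the rule that answers $E_0T$ when this is valid, and $E_\mu T$ otherwise. Fix the internal randomness of the procedure, and let $\hat\mu_0$ be its output when every answer is $E_0T$. Its actual output equals $\hat\mu_0$ outside a set of prior mass at most $2\exp(n^\eta-k)=o(1)$.

By (A.1), at least one of $\mu$ and $-\mu$ is at distance at least $c\delta$ from $\hat\mu_0$. As $\varpi$ is symmetric, $\|\hat\mu-\mu\|\ge c\delta$ with prior probability at least $1/2-o(1)$. Averaging over the internal randomness, we find a $\mu$ for which this event has probability at least $1/3$. Finally, $c\delta\ge n^{-r/(2r+\kappa)-\epsilon}$ for large $n$. ∎

**Proof of Proposition 1.**

Choose $K$ as in Section 2.2, with $\kappa_1$ in place of $\kappa$.

For the lower bound, repeat the preceding proof with $D=1$. Put $\bar\mu=\bar E\mu$. Applying (B.4) with $v=\bar\mu$ gives

$$
\|\bar\mu\|^2=\bar E\langle\mu,\bar\mu\rangle\le Ck^{(d+1)/2}\delta\,\Omega^{-\kappa_1/2}\|\bar\mu\|.
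$$

Hence $\bar E\langle\mu,\tilde\mu\rangle=\|\bar\mu\|^2\le Ck^{d+1}K^{-6\gamma}/n$. Lemma 5 applies, and the rest of the argument is unchanged.

For the upper bound, fix a dyadic cube $Q\subset[0,1]^d$ of side $1/K$. For each $P$, query the coefficients of $\mu$ in an orthonormal basis of $V(Q,P)$, and let $f_P$ be the resulting function. By Lemma 1, some $P_*$ satisfies

$$
\|f_{P_*}-1_Q\mu\|^2\lesssim|Q|\,\Omega^{-2r}+K^{t(s-1)}/n.
$$

We choose among the $f_P$ by minimum distance, as in Yatracos (1985). Obtain answers $y_v$ for $\langle\mu,v\rangle$, where $v$ runs over the normalized nonzero differences of the $f_P$. Let $\hat P$ minimize $\max_v|\langle f_P,v\rangle-y_v|$. Then

$$
\|f_{\hat P}-f_{P_*}\|\le2\max_v|\langle f_{P_*},v\rangle-y_v|\le2\|f_{P_*}-1_Q\mu\|+2\sqrt{L/n}.
$$

Summing over the $K^d$ cubes gives a squared error $\lesssim\Omega^{-2r}+\Omega^{\kappa_1}/n\asymp n^{-2r/(2r+\kappa_1)}$. The running time is bounded as in the proof of Theorem 1. ∎

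**Proof of Corollary 1.**

Let the first hidden layer have $t$ nodes. Their vector of values is $\sum_jg_j(x_j)$, with $g_j\in C^2([0,1];\mathbb R^t)$, and it lies in a fixed compact set. The remaining layers form a $C^2$ function of this vector. After multiplication by a smooth cutoff, that function has uniformly bounded derivatives up to order two. So (A2) holds with $r=s=2$ and a larger $L$. Theorem 1 applies because $d\ge6t$, and its exponent is $2/(4+d/2)=4/(d+8)$.

Conversely, take the functions used in the proof of Theorem 2 with $t=1$ and $r=s=2$. Place the $g_j$ on the edges into one first-layer node. Along one path from that node to the output, use $m$ on the first edge and the identity on the others. Set all other edge functions to zero. The network class thus contains the support of the prior, and Theorem 2 gives the same exponent. ∎
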